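\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\cXt}{\widetilde{\mathcal{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Rs}{R_{\text{s}}}
\newcommand{\Rl}{R_{\ell}}
\newcommand{\Rw}{R_{\text{w}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rin}{\mathcal{R}_{\text{in}}}
\newcommand{\ob}[1]{\langle #1\rangle}

\begin{document}
\title{The Exact Privacy Leakage at Secret-Key Capacity for Identifiers with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secret-key based authentication with a hidden biometric or physical identifier is considered. The noise on the enrollment, authentication, and eavesdropper measurements is arbitrarily correlated, and the last two measurements are controlled by cost-constrained actions. The known inner and outer bounds for this model differ in the privacy-leakage rate, and the outer bounds need two ordering assumptions. For every finite-alphabet source and channel, a single-letter formula is proved for the least privacy leakage at which the secret-key capacity can be achieved when storage is unconstrained. The formula also holds at every Pareto-optimal key-storage-cost triple of the generated-secret model if, for each action, some eavesdropper output is possible under all enrollment symbols. Two exact results are given below capacity. If the eavesdropper observes an erased version of the hidden source, the whole key-leakage-storage-cost region is determined. If the enrollment is binary, all probabilities are positive, and a non-degeneracy condition holds, the optimal weighted trade-off is determined for every positive storage weight and all sufficiently small leakage weights. Finally, a source is given for which no finite-letter extension of the formula is tight at all key rates.
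\end{abstract}

\section{Introduction}
A fingerprint, or the start-up pattern of a memory used as a physical unclonable function (PUF), lets a device regenerate a secret key on demand. Two measurements of such an identifier never agree exactly, so public helper data are stored at enrollment. An identifier cannot be replaced once it is compromised. One therefore wants to know the \emph{privacy leakage}, i.e., how much must be revealed about the identifier, when the key is as long as possible.

The largest key rate of the underlying source model \cite{AC,Maurer} with one rate-limited message is given in \cite{CN}. Privacy leakage is introduced in \cite{IW,LHP}. The rate regions for a hidden identifier are found in \cite{GK}. They are extended in \cite{GKSC} to an eavesdropper with side information and to action-dependent measurements \cite{PW}; see also \cite{YYO}. These results assume that the enrollment noise is independent of the later noise, which fails for, e.g., ring oscillators \cite{Merli}. Correlated noise without side information is studied in \cite{GSK,G21}, and the bounds of \cite{GSK} are shown there to be tight for degraded and less-noisy channels.

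G\"unl\"u, Schaefer, and Poor \cite{GSP} combine correlated noise, actions, and side information. They give inner bounds, and outer bounds under two conditionally less-noisy (CLN) assumptions. Even under these assumptions the privacy-leakage terms do not match, and they propose to look for a third auxiliary random variable. A similar gap appears in remote source coding \cite{KC}.

The obstacle is that three channels are involved. The key rate compares the decoder's measurement $Y$ with the eavesdropper's measurement $Z$. The leakage about the identifier $X$ compares $(X,Z)$ with $Z$. Each comparison can be single-letterized \cite{KM}, \cite[Ch.~15]{CK}, but they lead to different auxiliary random variables, and expressions with three channels can fail to be additive \cite{NY}.

We remove one of the three leakage terms from the inner bound of \cite{GSP} and prove the following about the resulting region, which has two auxiliary random variables. All alphabets are finite.
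\begin{itemize}
\item It gives the exact minimum leakage at secret-key capacity, without a storage constraint, for \emph{every} source and channel. If for each action some eavesdropper output is possible under all enrollment symbols, it gives the exact minimum leakage on the whole optimal key-storage-cost surface (Theorem~\ref{th:main}).
\item It is the whole rate region, for arbitrary correlated noise at the legitimate terminals, if the eavesdropper sees an erased version of the identifier, such as a partial latent print (Theorem~\ref{th:erasure}).
\item For binary enrollment with positive probabilities and a non-degeneracy condition, it stays exactly optimal when some key rate may be traded for privacy. This holds for every positive storage weight and all sufficiently small leakage weights (Theorem~\ref{th:binary}).
\item It is not tight everywhere. For one source with four enrollment symbols, none of its finite-letter extensions is the rate region (Theorem~\ref{th:counter}).
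\end{itemize}

The converses move continuously from the decoder's channel to the eavesdropper's channel. We show that a capacity-achieving code induces optimal auxiliary random variables on every part of this path, and we read off the leakage at the eavesdropper's end. The interpolation identity is a form of Csisz\'ar's sum identity and of the area theorems of coding theory \cite{AKB,MMRU}. The behavior of optimal codes along a family of degraded Gaussian channels is studied in \cite{BSPS}. For Theorem~\ref{th:binary} we bend the path through an auxiliary receiver, an idea of Gohari and Nair \cite{GN}. We construct this receiver by counting sign changes, as in the theory of Chebyshev systems \cite{KS}.

Section~\ref{sec:model} defines the problem. Sections~\ref{sec:inner} and \ref{sec:outer} state the inner bounds and the matching outer bounds, and Section~\ref{sec:ex} gives two examples. The remaining proofs are in Sections~\ref{sec:pin} and \ref{sec:pout}.

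\section{Problem Definitions}\label{sec:model}
We use the model of \cite{GSP}, with finite alphabets and natural logarithms. The hidden source and its enrollment measurement $(X^n,\Xt^n)$ are i.i.d. according to $P_{X\Xt}$, where $P_{\Xt}>0$. In the \emph{generated-secret} (GS) model, the encoder maps $\Xt^n$ to helper data $W$ and a key $S$. In the \emph{chosen-secret} (CS) model, $S$ is uniform and independent of $(X^n,\Xt^n)$, and the encoder maps $(\Xt^n,S)$ to $W$. The encoder may use local randomness.

The actions $A^n$ are a function of $W$. A memoryless channel $P_{YZ|X\Xt A}$ produces $(Y^n,Z^n)$. The decoder computes $\hat S$ from $(W,Y^n)$, and the eavesdropper observes $(W,Z^n)$. Action $a$ costs $\Gamma(a)$, and $\Gamma(A^n)=\frac1n\sum_i\Gamma(A_i)$.

\begin{definition}\normalfont
A tuple $(\Rs,\Rl,\Rw,C)$ is \emph{achievable} if for every $\delta>0$ there are a length $n$ and a code with $|\frac1n\log|\mathcal S|-\Rs|\le\delta$ and
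\begin{align*}
&\Pr[\hat S\ne S]\le\delta, && I(S;W,Z^n)\le\delta, && \tfrac1nH(S)\ge \Rs-\delta,\\
&\tfrac1nI(X^n;W,Z^n)\le \Rl+\delta, && \tfrac1n\log|\mathcal W|\le \Rw+\delta, && \E[\Gamma(A^n)]\le C+\delta.
\end{align*}
The sets of achievable tuples for the two models are $\cR_{\text{gs}}$ and $\cR_{\text{cs}}$.
\end{definition}

The CS model needs $\Rs$ more storage in all our results. To treat both models at once, $\cR$ denotes \emph{either} $\cR_{\text{gs}}$ \emph{or}
\[
\{(\Rs,\Rl,\Rw,C):(\Rs,\Rl,\Rw+\Rs,C)\in\cR_{\text{cs}}\}.
\]

\section{Inner Bounds}\label{sec:inner}
A \emph{test channel} is a distribution $\sP=P_{AUV|\Xt}$ in which $V$ determines $U$ and $U$ determines $A$. Under $P_{X\Xt}P_{AUV|\Xt}P_{YZ|X\Xt A}$, define
\begin{align*}
K(\sP)&=I(V;Y|U)-I(V;Z|U),\\
r(V)&=I(\Xt;A)+I(V;\Xt|A,Y)=H(\Xt)-I(\Xt;Y|A)-H(\Xt|V,Y),\\
\ell(D)&=I(X;D,Z)\quad\text{for }D\in\{U,V\},\\
L(\sP)&=\max\{\ell(U),\ \ell(V)-K(\sP)\}.
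\end{align*}
Let $\Rin$ be the set of tuples that satisfy, for some test channel,
\[
0\le \Rs\le K(\sP),\qquad \Rl\ge L(\sP),\qquad \Rw\ge r(V),\qquad C\ge\E[\Gamma(A)].
\]

\begin{theorem}[Inner Bounds for GS and CS Models]\label{th:inner}
For every source and channel, $\Rin\subseteq\cR$.
\end{theorem}

\begin{remark}\normalfont
The code is the layered binning of \cite{GSP}. The terms $R_{\ell,2}$ and $R_{\ell,3}$ of \cite[Theorem~1]{GSP} equal $\ell(V)-K(\sP)$ and $\ell(U)$. That theorem also requires
\begin{equation}\label{eq:Rl1}
\Rl\ge R_{\ell,1}=\ell(V)-I(V;Y|A)+I(V;Z|A).
\end{equation}
Section~\ref{sec:ex1} shows that removing (\ref{eq:Rl1}) is a strict improvement.
\end{remark}

We record some standard properties. Let $\pi_D$ be the posterior of $\Xt$ given $D$. The quantities above depend only on the law of $(A,\pi_U,\pi_V)$, and they depend on it continuously. With arbitrary alphabets for $U$ and $V$, the possible laws are those with $\E[\pi_V]=P_{\Xt}$ and $\E[\pi_V|A,\pi_U]=\pi_U$. They form a weakly compact convex set. By Carath\'eodory's theorem, $P_{A\Xt}$, $K$, $r$, $\ell(U)$, and $\ell(V)$ can be preserved with $|\mathcal U|\le|\mathcal A||\cXt|+4$ and $|\mathcal V|\le|\mathcal U|(|\cXt|+3)$.

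A \emph{mixture} of test channels includes the mixing variable in $U$ and $V$. Mixing averages $K$, $\ell(U)$, $\ell(V)$, and the cost. It gives at most the average of $r$, with equality if $P_{A\Xt}$ is fixed. Thus $\Rin$ is closed and convex.

\section{Outer Bounds}\label{sec:outer}
For $\Rw\ge0$ and $C\ge\min_a\Gamma(a)$, define
\begin{equation}\label{eq:cap}
K^*(\Rw,C)=\max\{K(\sP):\ r(V)\le \Rw,\ \E[\Gamma(A)]\le C\}.
\end{equation}
The function $K^*(\cdot,C)$ is concave and nondecreasing. Let $\Rw^*(C)$ be the least storage rate at which it is maximal. We call the eavesdropper's channel \emph{noisy} if for every $a$ there is a $z$ with $P_{Z|\Xt A}(z|\tilde x,a)>0$ for all $\tilde x$.

\begin{theorem}[Privacy Leakage at Capacity]\label{th:main}
Every tuple in $\cR$ has $\Rs\le K^*(\Rw,C)$. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(i)] $\Rw\ge H(\Xt)$, i.e., storage is unconstrained;
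\item[(ii)] $\Rw\le \Rw^*(C)$ and the eavesdropper's channel is noisy;
\item[(iii)] $K^*(\cdot,C)$ is not affine on any open interval that contains $\Rw$.
\end{enumerate}
Then $(K^*(\Rw,C),\Rl,\Rw,C)\in\cR$ if and only if
\begin{equation}\label{eq:main}
\Rl\ \ge\ \min_{\sP}\ \max\big\{I(X;U,Z),\ I(X;V,Z)-K^*(\Rw,C)\big\},
\end{equation}
where the minimum is over the test channels that attain (\ref{eq:cap}).
\end{theorem}

The bound on $\Rs$ is implicit in \cite{CN,GSP}. The new part is the necessity of (\ref{eq:main}). Every Pareto-optimal triple $(\Rs,\Rw,C)$ of the GS model has $\Rs=K^*(\Rw,C)$ and $\Rw\le\Rw^*(C)$. For a noisy eavesdropper, (ii) therefore gives the missing leakage coordinate on the whole optimal surface.

To describe points below capacity, we say that $\Rin$ is \emph{tight for the weights} $\lambda,\beta,\gamma\ge0$ if
\[
\Rs-\lambda \Rl-\beta \Rw-\gamma C
\]
has the same supremum over $\cR$ as over $\Rin$.

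\begin{theorem}[Partially Exposed Identifiers]\label{th:erasure}
Let $Z=(Z_0,X')$, where $P_{YZ_0|X\Xt A}$ is arbitrary. Given $A=a$, and independently of all other variables, let $X'$ equal $X$ with probability $e_a$ and be an erasure otherwise.
\begin{enumerate}
\item[(a)] $\Rin$ is tight for all $\beta,\gamma\ge0$ and $0\le\lambda\le\min_a e_a/(1-e_a)$.
\item[(b)] If $Z_0$ is constant, then $\cR=\Rin$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{th:erasure} absorbs the leakage term into a weaker eavesdropper, obtained by erasing more symbols. For general channels no such eavesdropper exists. For binary enrollment we construct a substitute.

\begin{theorem}[Binary Enrollment]\label{th:binary}
Let $|\cXt|=2$, and let all entries of $P_{X\Xt}$ and $P_{YZ|X\Xt A}$ be positive. Suppose that $I(X;\Xt|Z)>0$ under every constant action. Then for every $\beta>0$ there is a $\lambda_0>0$ such that $\Rin$ is tight for the weights $(\lambda,\beta,\gamma)$ for all $0\le\lambda\le\lambda_0$ and $\gamma\ge0$.
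\end{theorem}

\begin{remark}\normalfont
None of these theorems assumes a degradedness, less-noisy, or CLN relation between the decoder's channel and another channel. In Theorem~\ref{th:binary} only $\Xt$ has to be binary.
\end{remark}

\section{Examples}\label{sec:ex}
Both examples have a single action and unconstrained storage.

\subsection{Biased Memory Cells}\label{sec:ex1}
Let $\Xt$ be Bernoulli$(\theta)$ with $\theta\notin\{0,\frac12,1\}$. A cell is stable with probability $x$, independently of $\Xt$, and then $X=\Xt$. Otherwise $X$ is the symbol ``metastable''. Every cell tends to repeat its enrolled value, so $Y$ is the output of a binary symmetric channel (BSC) with input $\Xt$ and crossover probability $\nu\in(0,\frac12)$. The eavesdropper sees $X$ with probability $z/x<1$. Theorem~\ref{th:erasure} gives the whole region, with
\[
K(\sP)=I(V;Y|U)-zI(V;\Xt|U),\qquad \ell(D)=I(X;Z)+(x-z)I(D;\Xt).
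\]

Let $z^*=\sup_V I(V;Y)/I(V;\Xt)$. The ratio of the second derivatives of $H(Y)$ and $H(\Xt)$ in the input probability is at most $(1-2\nu)^2$, with equality only at $\frac12$. The ratio of the output and input divergences from the prior $\theta$ is an average of this ratio, and it extends continuously to $[0,1]$. Hence $z^*<(1-2\nu)^2$.

Choose $z^*<z<(1-2\nu)^2$. Then $K^*>0$, since $U$ can select unbiased cells and $V$ can describe them weakly. A test channel with $U$ independent of $\Xt$ has $K\le0$. Thus the least value $I^*$ of $I(U;\Xt)$ among capacity-achieving test channels is positive. If $0<(x-z)\log2\le K^*$, the minimum leakage at capacity is
\[
I(X;Z)+(x-z)I^*.
\]
Here the term $\ell(V)-K^*$, which is the whole answer for independent noise \cite{GKSC}, is at most the trivial bound $I(X;Z)$. The inner bound of \cite{GSP} is too large by at least $(x-z)K^*$, because (\ref{eq:Rl1}) gives $R_{\ell,1}\ge\ell(V)$ and $I(V;\Xt|U)\ge K^*$.

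\subsection{A Source for Which the Inner Bound Is Not Tight}
Let $\Xt=(T,T')$ be uniform on $\{\pm1\}^2$. Given $\Xt$, let $X,Y,Z\in\{\pm1\}$ be independent with means $T'/6$, $(2T+T')/4$, and $T/6$, respectively. Put $K_0=I(\Xt;Y)-I(\Xt;Z)$. Let $\Rin^{(k)}$ be the inner bound for blocks of $k$ symbols, with rates divided by $k$.

\begin{theorem}\label{th:counter}
For this source and every $k$, there is a finite $c_k$ with $\Rs\le K_0+c_k\Rl$ on $\Rin^{(k)}$. No such inequality holds on $\cR$. Hence $\Rin^{(k)}\ne\cR$ for all $k$.
\end{theorem}

\begin{IEEEproof}
For any law of $\Xt$, Pinsker's inequality and the $\chi^2$ bound give
\[
I(\Xt;Y)\ge\tfrac12\operatorname{Var}\big(\tfrac{2T+T'}{4}\big)\ge\tfrac1{32}\operatorname{Var}(T)\ge\tfrac1{35}\operatorname{Var}(T)\ge I(\Xt;Z).
\]
The second step holds because $T$ is a $4$-Lipschitz function of $(2T+T')/4$. By Lemma~\ref{lem:area} below, $I(\Xt^k;Y^k|V)\ge I(\Xt^k;Z^k|V)$. Every $k$-letter test channel therefore has
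\begin{equation}\label{eq:c1}
K\le kK_0+I(U;Z^k)-I(U;Y^k).
\end{equation}

Let $\mu$ be a law of $\Xt^k$. Let $\mu_0$ have the same $T^k$-marginal and an independent uniform $T'^k$. Write $\mathbb D_Y(\mu)$ and $\mathbb D_Z(\mu)$ for the divergences of the output laws $\mu_Y$ and $\mu_Z$ from the uniform law $\upsilon$. Below, $c$ denotes constants that depend only on $k$.

Under $\mu_0$, the law of $Z^k$ arises by passing $Y^k$ through BSCs with correlation $\frac13$. Such a BSC is a degraded version of an erasure channel that keeps a symbol with probability $\frac13$. Shearer's inequality thus gives $\mathbb D_Z(\mu)=\mathbb D_Z(\mu_0)\le\frac13\mathbb D_Y(\mu_0)$. All output probabilities are bounded away from zero, so
\begin{align*}
\mathbb D_Y(\mu_0)&=\mathbb D(\mu_{0,Y}\|\mu_Y)+\mathbb D_Y(\mu)+\sum(\mu_{0,Y}-\mu_Y)\log(\mu_Y/\upsilon)\\
&\le c\|\mu-\mu_0\|^2+\mathbb D_Y(\mu)+c\|\mu-\mu_0\|\sqrt{\mathbb D_Y(\mu)}\\
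&\le3\mathbb D_Y(\mu)+c\|\mu-\mu_0\|^2.
\end{align*}
The channel matrix from $\Xt^k$ to $(X^k,Z^k)$ is invertible, so $\|\mu-\mu_0\|^2\le c\,\mathbb D(\mu_{XZ}\|\mu_{0,XZ})$. Averaging over $\mu=\pi_U$ gives $I(U;Z^k)-I(U;Y^k)\le c\,I(X^k;U,Z^k)$. With (\ref{eq:c1}) this proves the first claim.

For the second claim take blocks of length $m$. Let $V=(U,\Xt^m)$, where $U\in\{\pm1\}$ has conditional mean
\[
\E[U|\Xt^m]=\frac13\Big(\prod_iT_i-\frac2m\sum_jT'_j\prod_{i\ne j}T_i\Big).
\]
Since $\E[T|Y]=Y/2$ and $\E[T'|Y]=Y/4$, we have $\E[U|Y^m]=0$. With $\vartheta=6^{-m}/3$,
\[
\E[U|Z^m]=\vartheta\prod_iZ_i,\qquad \E[U|X^m,Z^m]=\vartheta\Big(1-\frac2m\sum_jX_jZ_j\Big)\prod_iZ_i.
\]
Hence $K=mK_0+I(U;Z^m)\ge mK_0+\vartheta^2/2$ and $\ell(U)\le\frac{4\vartheta^2}{m(1-\vartheta^2)}\le\frac{5\vartheta^2}{m}$. Also $\ell(V)=mI(X;\Xt)\le m/36<K$, because $K_0\ge\frac5{32}-\frac1{36}$. By Theorem~\ref{th:inner}, the rates $\Rs=K_0+\vartheta^2/(2m)$ and $\Rl=5\vartheta^2/m^2$ are achievable. The ratio $(\Rs-K_0)/\Rl=m/10$ is unbounded.
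\end{IEEEproof}

\section{Proof of Theorem~\ref{th:inner}}\label{sec:pin}
We use two standard facts \cite{SW,OSRB}, \cite[Ch.~17]{CK}. Let $(G^n,O^n)$ be i.i.d., and give each $g^n$ an independent uniform index of rate $R$. If $R>H(G|O)$, then $G^n$ can be recovered from its index and $O^n$. If $R<H(G|O)$, then the index is almost uniform and almost independent of $O^n$. The error probability and the variational distance, averaged over the binning, decay exponentially in $n$.

\subsection{Proof for the GS Model}
Fix a test channel with finite alphabets, a rate $0\le\Rs\le K(\sP)$, and $\epsilon>0$. Let all sequences be i.i.d. Put $(G_1,G_2,G_3)=(A,U,V)$, with $G_0$ constant. Give $G_j^n$ two indices $(F_j,W_j)$, where $F_j$ has rate $[H(G_j|G_{j-1},\Xt)-\epsilon]^+$. Let the total rates of the three pairs be
\[
H(A)+\epsilon,\qquad H(U|A,Y)+\epsilon,\qquad H(V|U,Y)+\epsilon.
\]
Give $V^n$ a further index $S$ of rate $[\Rs-2\epsilon]^+$. The helper data $W=(W_1,W_2,W_3)$ have rate at most $r(V)+6\epsilon$.

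The actions can be recovered from $(F_1,W_1)$, and then $U^n$ and $V^n$ can be recovered with $Y^n$. The triple $F=(F_1,F_2,F_3)$ is almost uniform and almost independent of $\Xt^n$. The protocol therefore draws $F$ uniformly, samples $V^n$ from its conditional law given $(\Xt^n,F)$, and applies the actions decoded from $(F_1,W_1)$. Its joint law is exponentially close to the i.i.d. one, so entropies under the two laws differ by $o(1)$.

Since $K(\sP)=H(V|U,Z)-H(V|U,Y)$, the triple $(S,F_3,W_3)$ has rate below $H(V|U,Z)$ unless $S$ is constant. Hence $\log|\mathcal S|-H(S|W,F,Z^n)\to0$.

For the leakage, apply the second fact to a part of the index $(F_3,W_3)$ to get
\[
H(F_3,W_3|U^n,X^n,Z^n)\ge n\min\{H(V|U,Y),H(V|U,X,Z)\}-n\epsilon-o(n).
\]
Therefore
\begin{align*}
\tfrac1nI(X^n;W,F,Z^n)&\le\ell(U)+\tfrac1nI(X^n;F_3,W_3|U^n,Z^n)\\
&\le\ell(U)+[H(V|U,Y)-H(V|U,X,Z)]^++2\epsilon+o(1)\\
&=L(\sP)+2\epsilon+o(1),
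\end{align*}
because the bracket equals $\ell(V)-\ell(U)-K(\sP)$.

Finally fix the binning and the value of $F$. The error probability, the deficit $\log|\mathcal S|-H(S|W,Z^n)$, and $\Pr[\Gamma(A^n)>\E[\Gamma(A)]+\epsilon]$ are nonnegative with vanishing means. By Markov's inequality, the leakage rate is at most $L(\sP)+3\epsilon$ with probability bounded away from zero. So one choice meets all constraints.

\subsection{Proof for the CS Model}
Generate $(W',S')$ as above and store $W=(W',S+S')$, with addition modulo $|\mathcal S|$. This adds $\Rs$ to the storage rate. The sum is independent of $(X^n,W',Z^n)$, so the privacy leakage is unchanged. Also $I(S;W,Z^n)\le\log|\mathcal S|-H(S'|W',Z^n)\to0$. \hfill$\blacksquare$

\section{Proofs of the Outer Bounds}\label{sec:pout}
\subsection{Two Lemmas}
Fix a code and let $M=(W,S)$. Let $Q$ be uniform on $[1:n]$ and independent of everything else. Single letters denote coordinate $Q$, so the code determines a law $P_{A\Xt}$. Define
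\begin{align*}
K_n&=\tfrac1n\big[I(S;Y^n|W)-I(S;Z^n|W)\big],\qquad \ell_n(D)=\tfrac1nI(X^n;D,Z^n),\\
r_n&=H(\Xt)-I(\Xt;Y|A)-\tfrac1nH(\Xt^n|M,Y^n).
\end{align*}

\begin{lemma}\label{lem:code}
For every tuple in $\cR$ and every $\delta>0$ there is a code with
\[
\Rs\le K_n+\delta,\quad \ell_n(W)\le \Rl+\delta,\quad \ell_n(M)\le \Rl+\Rs+\delta,\quad r_n\le \Rw+\delta,\quad \E[\Gamma(A)]\le C+\delta.
\]
\end{lemma}
\begin{IEEEproof}
We have $nK_n=H(S|W,Z^n)-H(S|W,Y^n)$, so the first bound follows from secrecy, uniformity, and Fano's inequality. The third follows from $n\ell_n(M)\le n\ell_n(W)+H(S)$. For storage,
\begin{align*}
H(W)+H(S|W,Y^n)-H(M|\Xt^n)&\overset{(a)}{\ge}H(A^n)+H(M|A^n,Y^n)-H(M|\Xt^n)\\
&\overset{(b)}{=}I(\Xt^n;A^n)+I(M;\Xt^n|A^n,Y^n)\\
&=nH(\Xt)-I(\Xt^n;Y^n|A^n)-H(\Xt^n|M,Y^n)\overset{(c)}{\ge}nr_n.
\end{align*}
Here $(a)$ holds because $W$ determines $A^n$, $(b)$ uses the Markov chain $M-(A^n,\Xt^n)-Y^n$, and $(c)$ holds because the channel is memoryless. Now use $H(M|\Xt^n)\ge0$ for the GS model and $H(M|\Xt^n)\ge H(S)$ for the CS model. The other two bounds hold by definition.
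\end{IEEEproof}

An \emph{observation} $O$ is the output of a memoryless channel with input $(A,\Xt)$. The observation $[O,O']_t$ is $O'$ with probability $t$ and $O$ otherwise, together with a flag that shows the choice. Let $D$ be generated from $\Xt^n$ and determine $A^n$. Define
\[
D\ob{O}=\big(D,\,Q,\,(O_j)_{j\ne Q}\big).
\]
Given $(A,\Xt)$, this variable is independent of $(X,Y,Z)$. Thus $(W\ob{O},M\ob{O})$ is a test channel with the code's $P_{A\Xt}$. We call it the test channel \emph{induced} by $O$. If $O$ is a degraded version of $O'$ for each action, then $D\ob{O}$ is a degraded version of $D\ob{O'}$.

\begin{lemma}\label{lem:area}
With $D_t=D\ob{[O,O']_t}$,
\[
\tfrac1n\big[H(O'^n|D)-H(O^n|D)\big]=\int_0^1\big[H(O'|D_t)-H(O|D_t)\big]\,dt.
\]
\end{lemma}
\begin{IEEEproof}
Let coordinate $j$ use $O'$ with probability $t_j$. The entropy of the outputs given $D$ and the flags is affine in each $t_j$. By the chain rule, its derivative in $t_j$ is the entropy of $O'_j$ minus that of $O_j$, both given $D$ and the other flagged outputs. Integrate along $t_1=\dots=t_n=t$.
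\end{IEEEproof}

Let $\sP_t=(U_t,V_t)$ be induced by $[Y,Z]_t$. Put $E=(X,Z)$ and $\varrho(t)=r(M\ob{[Y,\Xt]_t})$, which is nondecreasing in $t$. Apply Lemma~\ref{lem:area} to $Y$ and $Z$, to $Y$ and $(\Xt,Y)$, and to $Z$ and $E$. This gives
\begin{equation}\label{eq:three}
K_n=\int_0^1K(\sP_t)\,dt,\qquad r_n=\int_0^1\varrho(t)\,dt,\qquad \ell_n(D)=\int_0^1\ell\big(D\ob{[Z,E]_t}\big)\,dt.
\end{equation}
Since $\varrho$ is nondecreasing, every $\alpha\in(0,1]$ satisfies
\begin{equation}\label{eq:alpha}
r_n\ge\alpha\int_0^1\varrho(\alpha t)\,dt+(1-\alpha)\varrho(\alpha).
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}
Sufficiency of (\ref{eq:main}) follows from Theorem~\ref{th:inner}. For the converse fix $\tau\in(0,1)$. Let $\sP=(U,V)$ be the uniform mixture of the $\sP_t$ over $t\in[0,1-\tau]$, and let $\sP'=(U',V')$ be that over $t\in[1-\tau,1]$.

\emph{Secret-key Rate}: By (\ref{eq:three}), $K_n=(1-\tau)K(\sP)+\tau K(\sP')$.

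\emph{Storage Rate}: Choose $\alpha\in(0,1]$ such that for every $a$ some $z_a$ has probability at least $1-\alpha$ under all $\tilde x$. For a noisy eavesdropper take $\alpha<1$. One can simulate $Z$ by looking at $\Xt$ with probability $\alpha$ and returning $z_a$ otherwise. So $[Y,Z]_t$ is a degraded version of $[Y,\Xt]_{\alpha t}$, and $r(V_t)\le\varrho(\alpha t)\le\varrho(\alpha)$. By (\ref{eq:alpha}),
\[
r_n\ge\alpha\bar r+(1-\alpha)\max\{r(V),r(V')\},\qquad\text{where }\bar r=(1-\tau)r(V)+\tau r(V').
\]

\emph{Privacy-leakage Rate}: Let $O$ reveal $\Xt$ with probability $1-t$ and be an erasure otherwise. For $D\in\{W,M\}$,
\begin{align*}
\tfrac1nH(X^n|D,Z^n)-(1-t)\log|\cXt|&\overset{(a)}{\le}\tfrac1nH(X^n|D,Z^n,O^n)\\
&\overset{(b)}{\le}H\big(X\big|Z,D\ob{(Z,O)}\big)\overset{(c)}{\le}H\big(X\big|Z,D\ob{[Y,Z]_t}\big).
\end{align*}
Here $(a)$ holds because the erasure pattern is independent of all other variables. Step $(b)$ uses the chain rule and drops conditioning. Step $(c)$ holds because $[Y,Z]_t$ is a degraded version of $(Z,O)$. We average this bound over $t\in[1-\tau,1]$.

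Now use Lemma~\ref{lem:code} and let $\delta\to0$. By compactness, every tuple in $\cR$ admits test channels $\sP,\sP'$ of cost at most $C$ with
\begin{align}
\Rs&\le(1-\tau)K(\sP)+\tau K(\sP'),\label{eq:o1}\\
\Rw&\ge\alpha\bar r+(1-\alpha)\max\{r(V),r(V')\},\label{eq:o2}\\
\Rl&\ge\max\{\ell(U'),\ \ell(V')-\Rs\}-\tau\log|\cXt|.\label{eq:o3}
\end{align}
By concavity and $\bar r\le\Rw$,
\begin{equation}\label{eq:chain}
\Rs\le(1-\tau)K^*(r(V),C)+\tau K^*(r(V'),C)\le K^*(\bar r,C)\le K^*(\Rw,C),
\end{equation}
which is the first claim.

Let $\Rs=K^*(\Rw,C)$, so that (\ref{eq:chain}) holds with equality. We claim that $r(V)\le\Rw$ and $r(V')\le\Rw$. In case (i) this follows from $r\le H(\Xt)$. In cases (ii) and (iii) we have $\Rw\le\Rw^*(C)$. Since $K^*(\cdot,C)$ is strictly increasing up to $\Rw^*(C)$, we get $\bar r=\Rw$. In case (ii) the claim now follows from (\ref{eq:o2}) and $\alpha<1$. In case (iii), if $r(V)\ne r(V')$, equality in (\ref{eq:chain}) would make $K^*(\cdot,C)$ affine between these two values. So both equal $\Rw$.

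By the claim, $K(\sP)$ and $K(\sP')$ are at most $\Rs$. Then (\ref{eq:o1}) forces $K(\sP')=\Rs$, however small $\tau$ is. Thus $\sP'$ attains (\ref{eq:cap}), and (\ref{eq:o3}) gives (\ref{eq:main}) up to $\tau\log|\cXt|$. Let $\tau\to0$. \hfill$\blacksquare$

\subsection{Reduction for Weighted Sums}
Split $\lambda=\lambda_1+\lambda_2$ with $\lambda_1,\lambda_2\ge0$, and put $(p,q,b)=(\lambda_1,\lambda_2,\beta)/(1+\lambda_2)$. Define
\[
\Phi(\sP)=K(\sP)-p\,\ell(U)-q\,\ell(V)-b\,r(V),\qquad \Phi_n=K_n-p\,\ell_n(W)-q\,\ell_n(M)-b\,r_n.
\]
To prove tightness for $(\lambda,\beta,\gamma)$, it suffices to show that for every split and every code
\begin{equation}\label{eq:goal}
\Phi_n\le\Phi(\sP)\quad\text{for some $\sP$ with the code's $P_{A\Xt}$}.
\end{equation}
Indeed, Lemma~\ref{lem:code} then bounds $\Rs-\lambda\Rl-\beta\Rw-\gamma C$ on $\cR$ by
\[
\max_{\sP}\Big\{K(\sP)-\lambda_1\ell(U)-\lambda_2\big[\ell(V)-K(\sP)\big]-\beta r(V)-\gamma\E[\Gamma(A)]\Big\}.
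\]
The objective is concave under mixing and affine in $\lambda_1$. By the minimax theorem \cite{Sion}, the minimum over splits is $\max_{\sP}\{K-\lambda L-\beta r-\gamma\E[\Gamma(A)]\}$. A maximizer has $K\ge0$, since otherwise $U=V=A$ is better. So this value is attained in $\Rin$.

\subsection{Proof of Theorem~\ref{th:erasure}}
For $s\in[0,1]^{\mathcal A}$, let $Z(s)$ be the eavesdropper's observation with $e$ replaced by $s$. Let $G_D(s)$ be $\frac1n$ times the entropy of $Z(s)^n$ given $D$ and the erasure pattern. Then
\[
\tfrac1nI(S;Z^n|W)=G_W(e)-G_M(e),\qquad \ell_n(D)=H(X)-G_D(\mathbf 1)+G_D(e).
\]
Let $s\le s'$ and $s_t=s+t(s'-s)$. As in the proof of Lemma~\ref{lem:area},
\begin{equation}\label{eq:der}
\frac{d}{dt}G_D(s_t)=\sum_aP_A(a)(s'_a-s_a)\,H\big(X\big|Z_0,D\ob{Z(s_t)},A=a\big).
\end{equation}
This is nonincreasing in $t$, so $G_D$ is concave along such segments.

Put $e^-=e-p(\mathbf 1-e)$ and $e^+=e+q(\mathbf 1-e)$, and note that $q<1$. For a single-letter variable $D$ and any real vector $s$, put
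\[
g(s,D)=H(Z_0|D)+\sum_aP_A(a)s_aH(X|Z_0,D,A=a).
\]
Since $g$ is affine in $s$, every test channel satisfies
\begin{equation}\label{eq:PhiE}
\Phi(\sP)=\big[H(Y|U)-g(e^-,U)\big]-\big[H(Y|V)-g(e^+,V)\big]-(p+q)H(X)-b\,r(V).
\end{equation}

\emph{Part (a)}: Here $e^-\ge0$, because $p\le\lambda$. Concavity gives
\[
pG_W(\mathbf 1)-(1+p)G_W(e)\le-G_W(e^-),\qquad (1-q)G_M(e)+qG_M(\mathbf 1)\le G_M(e^+).
\]
Hence
\begin{equation}\label{eq:PhinE}
\Phi_n\le\big[\tfrac1nH(Y^n|W)-G_W(e^-)\big]-\big[\tfrac1nH(Y^n|M)-G_M(e^+)\big]-(p+q)H(X)-b\,r_n.
\end{equation}
Let $t$ be uniform on $[0,1]$ and take
\[
U=\big(t,W\ob{[Y,Z(e^-)]_t}\big),\qquad V=\big(U,M\ob{[Y,Z(e^+)]_t}\big).
\]
Since $e^-\le e^+$, we can generate the observations in $U$ from those in $M\ob{[Y,Z(e^+)]_t}$ by further erasures. Including them in $V$ then does not change its posterior. By Lemma~\ref{lem:area}, in which the entropy of the erasure pattern cancels, the brackets in (\ref{eq:PhinE}) equal those in (\ref{eq:PhiE}). Also $r(V)\le\int_0^1\varrho(t)\,dt=r_n$. This proves (\ref{eq:goal}).

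\emph{Part (b)}: Let $p$ be arbitrary and $\mathcal A_0=\{a:e^-_a<0\}$. Set $(s_a,s'_a)=(0,1+e^-_a/p)$ on $\mathcal A_0$, and $(s_a,s'_a)=(e^-_a,1)$ elsewhere. Then $0\le s\le s'\le\mathbf 1$ and $(1+p)e=s+ps'$. By concavity and (\ref{eq:der}),
\[
pG_W(\mathbf 1)-(1+p)G_W(e)\le-G_W(s)+p\big[G_W(\mathbf 1)-G_W(s')\big]\le-G_W(s)+\Sigma,
\]
where $\Sigma=\sum_{a\in\mathcal A_0}P_A(a)|e^-_a|H(X|A=a)$.

Repeat part (a) with $s$ in place of $e^-$. The first bracket becomes $H(Y|U)-g(s,U)+\Sigma$. Let $\hat U=A$ if $A\in\mathcal A_0$, and $\hat U=U$ otherwise. Then $H(Y|U)\le H(Y|\hat U)$. Since $Z_0$ is constant, $g(s,U)-\Sigma=g(e^-,\hat U)$. So $(\hat U,V)$ satisfies (\ref{eq:goal}).

Thus $\Rin$ is tight for all weights. Inequalities with zero weight on $\Rs$ follow by scaling the other weights to infinity. Since $\Rin$ is closed and convex, $\cR\subseteq\Rin$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:binary}}
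Take $\lambda\le1$, so that $b\ge\beta/2$. We choose small positive constants in the order $\kappa$, $\epsilon$, $\eta$, $\lambda_0$. None of them depends on the code.

Identify a posterior with $\pi=\Pr[\Xt=1]$. All functions of $\pi$ also depend on the action, which we suppress. Let $h_O(\pi)$ be the entropy of the observation $O$. An output $o$ with $\sigma_o=P(o|1)-P(o|0)\ne0$ has probability $\sigma_o(\pi-\xi_o)$, where $\xi_o=-P(o|0)/\sigma_o$ is its \emph{pole}. Hence
\begin{equation}\label{eq:poles}
-h_O''(\pi)=\sum_o\frac{\sigma_o}{\pi-\xi_o},\qquad\sum_o\sigma_o=0.
\end{equation}
For a positive channel the poles lie outside $[0,1]$. The residue $\sigma_o$ is positive if $\xi_o<0$ and negative if $\xi_o>1$.

Let $\chi=h_E-h_Z$, which is $H(X|Z)$ under the prior $\pi$. Let $\zeta(\pi)$ be $H(\Xt|Y)$ under this prior. The Cauchy--Schwarz inequality gives $\chi''\le0$, and equality at any point would imply $I(X;\Xt|Z)=0$. Thus, for some $c_0>0$,
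\[
\max_{[0,1]}\chi''<0,\qquad \zeta''(\pi)=-\frac1{\pi(1-\pi)}\sum_y\frac{P(y|0)P(y|1)}{(1-\pi)P(y|0)+\pi P(y|1)}\le-c_0.
\]

\emph{Step 1 (Auxiliary receivers)}: Let $J_0=[Z,Y]_\kappa$, where $\kappa\le\frac12$ is so small that $h_E''<h_{J_0}''$ on $[0,1]$. For each action, let $N$ be the number of distinct poles of $Y$ and $Z$ together.

If $N\ge3$, pick three of these poles and put a new pole next to each, outside $[0,1]$. Rank the poles on each side by their distance from $[0,1]$, starting at one. Each new pole and its neighbor have consecutive ranks, and we place the new pole so that its rank is odd. Let $\Pi$ be a polynomial of degree $N+3$ that has all these poles as roots and is positive on $[0,1]$. The signs of $\Pi'$ at the roots alternate, so every new pole $\xi$ satisfies
\begin{equation}\label{eq:sign}
\Pi'(\xi)>0\ \text{ if }\xi<0,\qquad \Pi'(\xi)<0\ \text{ if }\xi>1.
\end{equation}

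Let $\mathcal B$ be the set of observations $B$ that, for each action with $N\ge3$, have one output for each of the $N+3$ poles and one uninformative output. Outputs may have probability zero. For actions with $N\le2$ we set $B=J_0$. The residues parametrize $\mathcal B$ as a compact convex set. Put $\omega_B=h_B-h_{J_0}$. By (\ref{eq:poles}), $\omega_B''$ is affine in $B$ and uniformly bounded on $[0,1]$.

For $B\in\mathcal B$ let $J=[J_0,B]_\epsilon$. Up to a constant, $h_J=\kappa h_Y+(1-\kappa)h_Z+\epsilon\omega_B$. For small $\epsilon$, the function $h_E-h_J$ is concave for all $B$.

\emph{Step 2 (An outer bound for each $B$)}: Let $\sP=(U,V)$ and $\sP'=(U',V')$ be the uniform mixtures over $t\in[0,1]$ of the test channels induced by $[Y,J]_t$ and by $[Z,J]_t$, respectively. Write $\Delta_Uf=\E[f(\pi_{U'})]-\E[f(\pi_U)]$, and define $\Delta_V$ likewise. Both vanish on affine functions. Lemma~\ref{lem:area}, applied to $Y$ and $J$ and to $Z$ and $J$, gives
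\begin{equation}\label{eq:b1}
K_n=(1-\kappa)K(\sP)+\kappa K(\sP')+\epsilon\Delta_U\omega_B-\epsilon\Delta_V\omega_B.
\end{equation}

Concavity of $h_E-h_J$ means that $E$ is less noisy than $J$. In the last integral of (\ref{eq:three}), replace $E$ by $J$ one coordinate $j\ne Q$ at a time, as in \cite{WN}. Given the other conditioning variables, observation $j$ depends on $X_Q$ only through $\Xt_j$. So no replacement increases $\ell$, and $\ell_n(W)\ge\ell(U')$ and $\ell_n(M)\ge\ell(V')$. Equivalently,
\begin{equation}\label{eq:b2}
\begin{aligned}
\ell_n(W)&\ge(1-\kappa)\ell(U)+\kappa\ell(U')-(1-\kappa)\Delta_U\chi,\\
\ell_n(M)&\ge(1-\kappa)\ell(V)+\kappa\ell(V')-(1-\kappa)\Delta_V\chi.
\end{aligned}
\end{equation}

The eavesdropper is noisy, so $Z$ is a degraded version of $[Y,\Xt]_{\alpha_0}$ for some $\alpha_0<1$. Fix $\alpha\in(\alpha_0,1)$ and let $\epsilon\le(\alpha-\alpha_0)(1-\kappa)$. Then $J$ is a degraded version of $[Y,\Xt]_{\alpha(1-\kappa)}$. So $[Y,J]_t$ and $[Z,J]_t$ are degraded versions of $[Y,\Xt]_{\alpha(1-\kappa)t}$ and $[Y,\Xt]_{\alpha(1-\kappa t)}$, respectively. Hence
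\[
\bar r:=(1-\kappa)r(V)+\kappa r(V')\le\int_0^1\varrho(\alpha t)\,dt,
\]
and (\ref{eq:alpha}) gives $r_n\ge\bar r+(1-\alpha)(\varrho(\alpha)-\bar r)$.

Both $V$ and $V'$ are degraded versions of $\bar V=M\ob{[Y,\Xt]_\alpha}$. If $|f''|\le c_0$, then $\zeta\pm f$ are concave, and Jensen's inequality gives
\[
\big|\E[f(\pi_V)]-\E[f(\pi_{\bar V})]\big|\le\E[\zeta(\pi_V)]-\E[\zeta(\pi_{\bar V})]=\varrho(\alpha)-r(V).
\]
The same holds for $V'$. Since $\kappa\le1-\kappa$, we obtain
\begin{equation}\label{eq:b3}
r_n\ge\bar r+(1-\alpha)\kappa\,|\Delta_Vf|\qquad\text{whenever }|f''|\le c_0.
\end{equation}
For small $\epsilon$ and $\lambda_0$ we may take $f=[q(1-\kappa)\chi-\epsilon\omega_B]/[b(1-\alpha)\kappa]$. Then the surplus in (\ref{eq:b3}) pays for the $\Delta_V$ terms in (\ref{eq:b1}) and (\ref{eq:b2}). With $f_B=p(1-\kappa)\chi+\epsilon\omega_B$, we get
\[
\Phi_n\le\Theta(B;\sP,\sP'):=(1-\kappa)\Phi(\sP)+\kappa\Phi(\sP')+\Delta_Uf_B.
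\]

Now let $\sP$ and $\sP'$ range over all test channels with the code's $P_{A\Xt}$. Then $\Phi_n\le\min_B\max_{\sP,\sP'}\Theta$. The function $\Theta$ is continuous, affine in $B$, and affine in the pair of laws, and both domains are compact and convex. By \cite{Sion} it has a saddle point, which we denote by $(B^*;\sP,\sP')$ from now on. Hence
\begin{equation}\label{eq:saddle}
\Phi_n\le\Theta(B;\sP,\sP')\quad\text{for all }B\in\mathcal B.
\end{equation}
It remains to find one $B$ with $\Delta_Uf_B\le0$. We do this for each action separately, conditioning on $A=a$.

\emph{Step 3 (The posterior $\pi_U$ takes few values)}: At the saddle point, $\sP$ maximizes $\E[d_1(\pi_U)]+\E[d_2(\pi_V)]$, where
\[
d_1=h_Y-h_Z-\frac{\epsilon\,\omega_{B^*}}{1-\kappa},\qquad d_2=h_Z-h_Y+q\chi+b\zeta.
\]
For small $\epsilon$, the sum $d_1+d_2$ is strictly concave. Let $\hat d_2$ be the upper concave envelope of $d_2$. If the prior is $0$ or $1$, then $\pi_U$ is constant. Otherwise, by optimality, $\pi_U$ lies almost surely in the set where $d_1+\hat d_2$ touches some affine function that dominates it. We count these contact points.

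Suppose $h_Y''\equiv h_Z''$ or $N\le2$. By (\ref{eq:poles}), $h_Y''-h_Z''$ is then identically zero or has no zero. If it is nonnegative, then $\hat d_2=d_2$. If it is negative, then $d_1=h_Y-h_Z$ is strictly concave. In both cases $d_1+\hat d_2$ is strictly concave, so $\pi_U$ is constant. Since $\chi$ is concave, the choice $\omega_B''=0$ gives $\Delta_Uf_B\le0$.

Suppose instead that $N\ge3$ and $h_Y''\not\equiv h_Z''$. By (\ref{eq:poles}), $\Pi d_1''$ is a polynomial of degree at most $N+1$. At $\epsilon=0$ it is nonzero and vanishes at the three new poles. By Rouch\'e's theorem, for small $\epsilon$ and all $B^*$, three of its roots stay near these poles. So $d_1''$ has at most $N-2$ zeros in $[0,1]$, counted with multiplicity. Each gap between two components of $\{d_1''\le0\}\cap[0,1]$ uses two zeros. There are therefore at most $\lfloor N/2\rfloor$ components.

Near a contact point with $\hat d_2>d_2$ the envelope is affine, so $d_1''\le0$ at that point. Each component contains at most one contact point, because $d_1+\hat d_2$ is strictly concave on it. At most one contact point has $\hat d_2=d_2$, because $d_1+d_2$ is strictly concave. Hence $\pi_U$ takes at most $\lfloor N/2\rfloor+1$ values.

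\emph{Step 4 (Choice of $B$)}: The posteriors $\pi_U$ and $\pi_{U'}$ have the same mean. By Taylor's formula,
\[
\Delta_Uf_B=\int_0^1f_B''(x)u(x)\,dx,\qquad u(x)=\E[(\pi_{U'}-x)^+]-\E[(\pi_U-x)^+].
\]
The function $u$ is nonnegative outside the convex hull of the values of $\pi_U$, and it is convex between consecutive values. So it is negative on at most $\lfloor N/2\rfloor$ intervals. Take their endpoints, and add pairs of equal points if necessary, to get $k=2\lfloor N/2\rfloor$ nodes $x_i\in[0,1]$. Then $w(x)=\prod_i(x-x_i)$ satisfies $wu\ge0$ on $[0,1]$.

Let $\Lambda_0$ be the Hermite interpolant of $\Pi\chi''$ at these nodes, of degree below $k$. The function $\Pi\chi''$ is smooth on $[0,1]$. So there is a constant $c$, independent of the nodes, that bounds the coefficients of $\Lambda_0$ and satisfies $|\Pi\chi''-\Lambda_0|\le c|w|$ on $[0,1]$. Define the residues of $B$ by
\[
-h_B''=-h_{J_0}''+\frac{\Lambda}{\Pi},\qquad \Lambda=\eta w+\frac{p(1-\kappa)}{\epsilon}\Lambda_0.
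\]
We check that these residues define a channel in $\mathcal B$.
\begin{itemize}
\item Since $\deg\Lambda\le\deg\Pi-3$, the sums $\sum_o\sigma_o$ and $\sum_o\sigma_o\xi_o$ are the same as for $J_0$. So the informative outputs keep their total probability under each input.
\item The residues at the old poles keep their signs if $\eta$ and $\lambda_0$ are small.
\item At a new pole $\xi$ the residue is $\Lambda(\xi)/\Pi'(\xi)$. Since $k$ is even, $w(\xi)\ge\operatorname{dist}(\xi,[0,1])^k$. So $\Lambda(\xi)>0$ for small $\lambda_0$, and the residue has the required sign by (\ref{eq:sign}).
\end{itemize}
Finally,
\[
\Pi f_B''=p(1-\kappa)(\Pi\chi''-\Lambda_0)-\epsilon\eta w.
\]
If $c\lambda_0\le\epsilon\eta$, the right side is $w$ times a nonpositive function. Hence $f_B''u\le0$ and $\Delta_Uf_B\le0$. By (\ref{eq:saddle}), $\Phi_n\le\max\{\Phi(\sP),\Phi(\sP')\}$, which proves (\ref{eq:goal}). \hfill$\blacksquare$

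\section{Conclusion}
We determined the least privacy leakage at secret-key capacity for every finite-alphabet identifier with correlated noise, actions, and unconstrained storage. For a noisy eavesdropper the same formula holds on the whole optimal key-storage-cost surface. We also found the whole region for an eavesdropper that sees an erased identifier. For non-degenerate binary enrollment with positive probabilities, we found the exact trade-off for positive storage weights and small leakage weights. No third auxiliary random variable is needed in these cases.

We did not characterize the whole region for general channels. Theorem~\ref{th:counter} shows that no finite-letter extension of the inner bound does so. Theorem~\ref{th:main} does not cover storage rates strictly between $\Rw^*(C)$ and $H(\Xt)$, and the threshold $\lambda_0$ in Theorem~\ref{th:binary} was not evaluated. It would be useful to know whether Theorem~\ref{th:binary} extends to larger enrollment alphabets.

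\end{document}
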